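# First-Degree Combinatory Categorial Grammars and ET0L Languages

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In (Costa Florêncio, 2001) the learnability of *combinatory categorial grammar* (CCG, see (Steedman, 2000)) was approached by compiling combinatory rules into the lexicon, so that a classical categorial grammar remains. Eight rules are displayed there: application, composition, substitution and type-raising, each in its forward and backward order-preserving form. Composition was left outside the method, and type-raising was admitted by reading it as a finite list of instances. This raises the question whether the eight rules, taken as unrestricted schemata, can be compiled away at all, and if not, what they generate.

The equivalence of CCG and linear indexed grammar (Vijay-Shanker and Weir, 1994) does not settle this. It concerns a formalism with neither substitution nor type-raising, a gap pointed out in (Kuhlmann et al., 2018). That formalism becomes stronger when coordination or variables in lexical types are added (Weir and Joshi, 1988; Hoffman, 1993), but not when a restricted kind of type-raised category is added (Komagata, 1997). Substitution without type-raising can be parsed in polynomial time for a fixed grammar (Schiffer et al., 2022). The hardness results of (Kuhlmann et al., 2018) require the grammar to be part of the input.

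Here we show the following about the eight rules, with type-raising unrestricted.

- Up to homomorphisms and intersection with regular languages, they generate **exactly the ET0L languages**, and rigid grammars suffice for this (Theorem 19).
- One fixed grammar generates an **NP-complete** language, and a rigid grammar with six words generates a language that is **not semilinear** (Theorem 18). The system is therefore not mildly context-sensitive, although it has no crossed rules, no generalized composition and no entries for the empty string.
- If any one of composition, substitution and type-raising is removed, only context-free languages remain (Theorem 11).
- The $k$-valued grammars whose lexical types take only primitive arguments have finite elasticity and are learnable from strings (Theorem 20). All our lower bounds use grammars of this kind.

The inclusion in ET0L also holds when the crossed forms of the rules are added (Theorem 10). The lower bounds are proved for the eight order-preserving rules.

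## 2 ET0L languages and finite elasticity

**Definition 1** *An* ET0L system *has a finite alphabet $V$, terminals $\Delta\subseteq V$, a start symbol $A_0\in V$ and finitely many* tables. *A table is a finite set of context-free productions over $V$, with at least one production for every symbol. In one step a table is chosen, and every symbol occurrence is rewritten by some production of that table. The language of the system consists of the strings in $\Delta^*$ reachable from $A_0$.*

**Theorem 2** (Rozenberg and Salomaa, 1980; van Leeuwen, 1975) *The ET0L languages are closed under homomorphisms and under intersection with regular languages. Each of them is in NP. It is decidable whether a given system generates a given string.*

A language is *semilinear* if its set of letter-count vectors is definable in Presburger arithmetic (Ginsburg and Spanier, 1966). The multiple context-free languages, which include the linear indexed languages, are semilinear and recognizable in polynomial time (Seki et al., 1991).

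By *learnable* we mean identifiable in the limit from positive data by an algorithm (Gold, 1967).

**Definition 3** (Wright, 1989; Motoki et al., 1991) *A class of languages has* finite elasticity *unless there are strings $z_0,z_1,\dots$ and members $L_0,L_1,\dots$ such that each $L_i$ contains $z_0,\dots,z_{i-1}$ but not $z_i$.*

**Theorem 4** (Wright, 1989; Kanazawa, 1998)

1. *A recursively enumerable class of grammars is learnable if membership is uniformly decidable and its class of languages has finite elasticity.*
2. *If $\mathcal L$ has finite elasticity and $h$ is a letter-to-letter homomorphism between finite alphabets, then $\{h(L): L\in\mathcal L\}$ has finite elasticity.*

The second part is a special case of Kanazawa's theorem on finite-valued relations.

## 3 Classical Categorial Grammar

*Types* are built from countably many primitive types, among them the distinguished type $t$, by forming $X/Y$ and $Y\backslash X$. In both of these *complex* types $X$ is the *range* and $Y$ the *domain*. To treat the two directions together we write

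$$X|_{+}Y=X/Y,\qquad X|_{-}Y=Y\backslash X,$$

and omit the subscript when it does not matter. For strings we put $m\circ_+n=mn$ and $m\circ_-n=nm$.

A *grammar* $G$ is a finite set of assignments $c\mapsto X$ of types to words $c$ of a finite alphabet $\Sigma$.

**Definition 5** *A grammar is* $k$-valued *if no word receives more than $k$ types, and* rigid *if it is $1$-valued. A type is* flat *if all its complex subtypes have primitive domains. A grammar is flat if all its lexical types are.*

Classical categorial grammar combines types only by application, $X/Y,\,Y\Rightarrow X$ and $Y,\,Y\backslash X\Rightarrow X$. It generates exactly the context-free languages without the empty string (Bar-Hillel et al., 1960).

## 4 Combinatory Categorial Grammar

**Definition 6** *The* first-degree rules *are application, composition, substitution and type-raising, for $\delta,\eta\in\{+,-\}$:*

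$$
\begin{array}{lrcl}
\mathsf A_\delta: & X|_\delta Y,\quad Y&\Rightarrow& X\\
\mathsf B_{\delta\eta}: & X|_\delta Y,\quad Y|_\eta Z&\Rightarrow& X|_\eta Z\\
\mathsf S_{\delta\eta}: & (X|_\delta Y)|_\eta Z,\quad Y|_\eta Z&\Rightarrow& X|_\eta Z\\
\mathsf T_\delta: & Y&\Rightarrow& X|_\delta(X|_{-\delta}Y)
\end{array}
$$

*The variables range over all types. In a binary rule the first premise is the* functor *and the second the* argument. *If their yields are $m$ and $n$, the conclusion has yield $m\circ_\delta n$. Type-raising keeps the yield. Rules with $\delta\ne\eta$ are* crossed. *The other eight are* order-preserving *and form the set $\mathcal H$.*

For example, $\mathsf S_{--}$, written in surface order, is $Z\backslash Y,\ Z\backslash(Y\backslash X)\Rightarrow Z\backslash X$.

Throughout, $\mathcal R$ is a set of first-degree rules containing both application rules. Derivations are trees with lexical assignments at the leaves. We write $z\vdash C$ if some derivation has yield $z$ and type $C$. The language $L_{\mathcal R}(G)$ consists of the *sentences*, the strings $z$ with $z\vdash t$.

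The *weight* of a derivation is its number of steps, with each composition counted twice. We will use three conversions on derivations, in the spirit of the normal forms of (Hepple and Morrill, 1989; Eisner, 1996):

$$
\begin{aligned}
\mathsf A_\delta(\mathsf T_\delta(d),d')&\leadsto \mathsf A_{-\delta}(d',d), &&(1)\\
\mathsf A_\delta(\mathsf B_{\delta\delta}(d_1,d_2),d')&\leadsto \mathsf A_\delta(d_1,\mathsf A_\delta(d_2,d')), &&(2)\\
\mathsf A_\delta(\mathsf S_{\delta\delta}(d_1,d_2),d')&\leadsto \mathsf A_\delta(\mathsf A_\delta(d_1,d'),\mathsf A_\delta(d_2,d')). &&(3)
\end{aligned}
$$

All three preserve the type. The first two preserve the yield and lower the weight. The third inserts a second copy of the yield of $d'$.

### 4.1 The shape of types in a derivation

Type-raising can introduce any type whatever, but only types of a special shape can contribute to a sentence.

Fix $G$, and let $F$ be the finite set consisting of $t$ and all subtypes of lexical types. Let $D$ be the set of types derivable, with all twelve first-degree rules, in a grammar that has one word for each member of $F$. Then $D$ contains $F$ and every type derivable in $G$.

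**Lemma 7** *Let $X|Y\in D$.*

1. *If $Y\in D$, then $X\in F$. In particular, the conclusion of every application lies in $F$.*
2. *If $Y$ is complex, then the domain of $Y$ is in $D$.*

**Proof:** For the first part, use induction on the total weight of a pair $(d,d')$ of derivations of $X|Y$ and $Y$.

- If $d$ is a leaf, then $X|Y\in F$, so $X\in F$.
- If $d$ ends in application, the hypothesis for its two premises gives $X|Y\in F$.
- If $d=\mathsf T(d_1)$, then $Y$ has the form $X|Z$ and $d_1$ derives $Z$. Use the hypothesis for $(d',d_1)$.
- If $d=\mathsf B(d_1,d_2)$, with premises $X|Z$ and $Z|Y$, use the hypothesis for $(d_1,\mathsf A(d_2,d'))$. This pair weighs one less than $(d,d')$.
- If $d=\mathsf S(d_1,d_2)$, then $d_1$ derives some $(X|Z)|Y$. The hypothesis for $(d_1,d')$ gives $X|Z\in F$.

For the second part, use induction on a derivation of $X|Y$. If it is a leaf or ends in application, then $X|Y\in F$, and the domain of $Y$ is in $F$ as well. If it ends in type-raising, the domain of $Y$ is its premise. If it ends in composition or substitution, its argument premise also has domain $Y$, and the hypothesis applies. □

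**Definition 8** *The* towers *form the least set that includes $F$ and contains $X|_\delta Z$ whenever $X\in F$ and $Z$ is a tower. A type is* small *if it is in $F$ or has the form $X|_\delta Y$ with $X,Y\in F$.*

A tower has the form $X_1|(X_2|(\cdots(X_j|Y)\cdots))$ with all $X_i$ and $Y$ in $F$. It is thus a stack over a finite alphabet, growing in the domain position. There are only finitely many small types.

**Proposition 9** *Every type in a derivation of a sentence is a tower. If a composition, substitution or type-raising step in such a derivation has a small conclusion, then its premises are small.*

**Proof:** Let $U$ consist of the members of $D$ that are primitive or have their domain in $D$. A primitive member of $D$ comes from a leaf or an application, so it lies in $F$. If $X|Y\in U$, then Lemma 7 gives $X\in F$ and $Y\in U$. By induction on size, all members of $U$ are towers.

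All types in the derivation lie in $D$, and the root type $t$ lies in $U$. We check that membership in $U$ passes from a conclusion to its premises, in the notation of Definition 6.

- For application, $Y\in D$ gives $X|Y\in U$, and hence $Y\in U$.
- For composition, $Z\in D$ gives $Y|Z\in U$. Hence $Y\in F$, and so $X|Y\in U$.
- For substitution, both premises have the domain $Z\in D$.
- For type-raising, the premise is the domain of the domain of the conclusion, and $U$ is closed under taking domains.

For the second claim, note that a complex small type has its domain in $F$. The premises of a composition or substitution are towers, so their ranges are in $F$. Their domains are $Y$ or $Z$, which are in $F$ too. The premise of type-raising is a subtype of the domain of the conclusion. □

### 4.2 An upper bound for first-degree rules

Read from conclusion to premises, composition changes the top of a tower, substitution copies what lies below the top, and type-raising removes two levels. The tables of an ET0L system can make all copies read the same tower.

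**Theorem 10** *For every grammar $G$ and every set $\mathcal R$ of first-degree rules, $L_{\mathcal R}(G)$ is an ET0L language. A system for it can be computed from $G$ and $\mathcal R$.*

**Proof:** A *layer* is a pair $\lambda=(X,\delta)$ with $X\in F$. Write $\lambda Z$ for $X|_\delta Z$, and let $\epsilon Z=Z$.

The *passive* symbols of the system are the terminals $\Sigma$, a symbol $[C]$ for each small type $C$, and a failure symbol $\bot$. The *active* symbols are $\langle\alpha\rangle$, where $\alpha$ is a layer or $\epsilon$. The start symbol is $[t]$. Every table contains the identity production for every passive symbol. The remaining productions are as follows.

*Table $W$* contains the identity production for each active symbol, and $[C]\to c$ for each assignment $c\mapsto C$. It contains, as a production on bracketed types, each instance of a rule in $\mathcal R$ whose types are all small. It also contains

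$$
\begin{aligned}
{}[X]&\to\langle X,\delta\rangle\circ_\delta\langle\epsilon\rangle,\\
\langle X,\eta\rangle&\to[X|_\delta Y]\circ_\delta\langle Y,\eta\rangle &&\text{if }\mathsf B_{\delta\eta}\in\mathcal R,\\
\langle X,\eta\rangle&\to\langle X|_\delta Y,\eta\rangle\circ_\delta\langle Y,\eta\rangle &&\text{if }\mathsf S_{\delta\eta}\in\mathcal R\text{ and }X|_\delta Y\in F,
\end{aligned}
$$

for all $X,Y\in F$.

*Table $P_\lambda$*, for each layer $\lambda=(X,\delta)$, contains $\langle\epsilon\rangle\to\langle\lambda\rangle$. If $\mathsf T_{-\delta}\in\mathcal R$, it contains $\langle X,-\delta\rangle\to\langle\epsilon\rangle$. It rewrites all other active symbols to $\bot$.

*Table $E_Y$*, for each $Y\in F$, rewrites every $\langle\alpha\rangle$ to $[\alpha Y]$.

*Every generated string is a sentence.* Let $\phi_0=[t],\phi_1,\dots,\phi_l\in\Sigma^*$ be a run. Put $Z_l=t$. Working backwards, let $Z_{i-1}$ be $Z_i$, $\lambda Z_i$ or $Y$, according as step $i$ uses $W$, $P_\lambda$ or $E_Y$.

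In $\phi_i$, interpret $[C]$ as $C$ and $\langle\alpha\rangle$ as $\alpha Z_i$. Each production used then preserves the interpretation, or expands it by a lexical assignment or an instance of a rule in $\mathcal R$. In particular, $\langle X,-\delta\rangle\to\langle\epsilon\rangle$ expands $X|_{-\delta}(X|_\delta Z_i)$ to $Z_i$. Hence $\phi_l\vdash t$.

*Every sentence is generated.* Fix a derivation of a sentence. We show by induction on size that if a subderivation $d$ has small type $C$ and yield $z$, then $[C]$ rewrites to $z$. Since passive symbols can always wait, such rewritings can be carried out one after another in any passive context.

If $d$ is a leaf or its last step has small premises, use $W$ and the hypothesis. Otherwise, by Proposition 9, $d$ ends in an application $C|_\delta Z,\,Z\Rightarrow C$, with $C\in F$ and $Z$ a tower. Rewrite $[C]$ to $\langle C,\delta\rangle\circ_\delta\langle\epsilon\rangle$.

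We maintain a current tower $Z$ and the following invariant. The symbols of the string stand for disjoint proper subderivations of $d$ whose yields, in order, make up $z$. A symbol $[C']$ stands for one of type $C'$, and $\langle\alpha\rangle$ for one of type $\alpha Z$.

Suppose $Z\notin F$, and write $Z=\lambda Z'$ with $\lambda=(X,\delta)$. For a layer $\mu$, the type $\mu Z$ is not in $F$. A subderivation of this type therefore ends in composition, substitution or type-raising. Use $W$ to expand those ending in composition or substitution until none is left. The required productions exist by Proposition 9.

Now each $\langle\mu\rangle$ with $\mu$ a layer stands for a type-raising step. This forces $\mu=(X,-\delta)$, and the premise has type $Z'$. Applying $P_\lambda$ restores the invariant with current tower $Z'$.

After finitely many rounds the current tower $Z$ lies in $F$. Apply $E_Z$ and finish by the induction hypothesis. □

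### 4.3 Rule sets that lack a combinator

The derivations in which all types are small are those of a context-free grammar. Call its language $L^0_{\mathcal R}(G)$. By Proposition 9 and induction from the root:

$(*)$ *If every application in a derivation of a sentence has its argument type in $F$, then all types in the derivation are small.*

The first case of the next theorem is familiar, compare (Fowler and Penn, 2010).

**Theorem 11** *We have $L_{\mathcal R}(G)=L^0_{\mathcal R}(G)$ in each of these cases:*

1. *$\mathcal R$ has no type-raising;*
2. *$\mathcal R$ has no composition;*
3. *$\mathcal R$ has no substitution and no crossed composition.*

*In these cases $G$ is therefore weakly equivalent to a classical categorial grammar.*

**Proof:** Take a derivation of least weight for a given sentence. By $(*)$ it suffices to show that the functor of every application has its domain in $F$. This is clear when the functor is a leaf or the conclusion of an application.

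In case 1 every complex type in the derivation has its domain in $F$, since composition and substitution inherit the domain of a premise. In case 3, conversions (1) and (2) show that no functor of an application comes from type-raising or composition.

In case 2, conversion (1) shows that no functor of an application comes from type-raising. It remains to see that all substitution steps have $Z\in F$. If not, choose an offending step with a smallest subderivation. Its premises $(X|Y)|Z$ and $Y|Z$ are outside $F$ and do not come from substitution, so both come from type-raising. A raised type has the same range as its domain. Hence $X|Y=Y$, which is impossible. □

The argument for case 1 also covers type-raising confined to a finite list of instances. One adds the types in the list, with their subtypes, to $F$, which does not affect Section 4.1.

Even with crossed rules, all three combinators are needed to leave the multiple context-free languages.

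**Proposition 12** *If $\mathcal R$ has no substitution, then $L_{\mathcal R}(G)$ is multiple context-free.*

**Proof:** Extend the grammar for $L^0_{\mathcal R}(G)$ with a binary nonterminal $Q_\lambda$ for each layer, and with these clauses for $X,Y\in F$:

$$
\begin{aligned}
Q_\lambda(m,p)&\leftarrow[\lambda Y]\,(m),\ [Y]\,(p),\\
Q_{(X,\eta)}(n\circ_\delta m,\ p)&\leftarrow[X|_\delta Y]\,(n),\ Q_{(Y,\eta)}(m,p)&&\text{if }\mathsf B_{\delta\eta}\in\mathcal R,\\
Q_{(X,\delta)}(p,m)&\leftarrow Q_{(X,-\delta)}(m,p)&&\text{if }\mathsf T_\delta\in\mathcal R,\\
{}[X]\,(m\circ_\delta p)&\leftarrow Q_{(X,\delta)}(m,p).
\end{aligned}
$$

The clauses are valid when $Q_\lambda(m,p)$ is read as "$m\vdash\lambda Z$ and $p\vdash Z$ for some $Z$".

Conversely, fix a derivation of a sentence. Use simultaneous induction, on the total number of nodes, for subderivations of small type and for pairs of subderivations of types $\lambda Z$ and $Z$. For a pair with $Z\in F$, use the first clause. For a pair with $Z\notin F$, the first member ends in composition or type-raising, and the second or third clause applies. A subderivation of small type is a leaf, has small premises, or falls under the last clause. □

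The next observation resembles a theorem of (Kuhlmann et al., 2015) on CCG without rule restrictions.

**Proposition 13** *If $L_{\mathcal H}(G)$ is infinite, so is its context-free subset $L^0_{\mathcal H}(G)$. Hence no grammar generates $\{a^ib^ic^i:i\ge1\}$ under $\mathcal H$.*

**Proof:** Read $\mathsf A(d,d')$, $\mathsf T(d)$, $\mathsf B(d_1,d_2)$ and $\mathsf S(d_1,d_2)$ as the simply typed terms $dd'$, $\lambda v.vd$, $\lambda v.d_1(d_2v)$ and $\lambda v.d_1v(d_2v)$. Each of the conversions (1)–(3) is a $\beta$-step. They therefore terminate, by strong normalization (Girard et al., 1989), and they never shorten the yield.

In the resulting derivation every functor of an application is a leaf or the conclusion of an application, so $(*)$ applies. Thus for each sentence, $L^0_{\mathcal H}(G)$ contains one at least as long. The last claim follows from the pumping lemma. □

### 4.4 Sharing in flat grammars

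From here on the rule set is $\mathcal H$. Its rules cannot be switched off, so a lower bound requires control over all derivations, including unintended ones. For flat grammars we obtain this control from a simpler calculus, in which a functor and its argument may share a prefix or a suffix.

**Definition 14** *For a flat grammar, let $N(C)$, $C\in F$, be the least sets of strings such that:*

1. *$c\in N(C)$ whenever $c\mapsto C$;*
2. *if $mp\in N(X/Y)$ and $np\in N(Y)$, then $mnp\in N(X)$;*
3. *if $pn\in N(Y)$ and $pm\in N(Y\backslash X)$, then $pnm\in N(X)$.*

*Here $m$ and $n$ are nonempty, while $p$ may be empty.*

Note that $p$ must be empty when the functor string is a single word.

**Lemma 15** *If $G$ is flat, then $L_{\mathcal H}(G)\subseteq N(t)$.*

**Proof:** Call a derivation *neutral* if it is a leaf or ends in application. Its type then lies in $F$. Every derivation of a primitive type is neutral. We show by induction on weight that the yield of a neutral derivation of type $X$ is in $N(X)$.

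This is clear for leaves, so consider $\mathsf A_\delta(d,d')$.

If $d$ is neutral, its type is flat. Then $d'$ has primitive type and is neutral too. Apply clause 2 or 3 with $p$ empty.

If $d$ ends in type-raising or composition, conversion (1) or (2) gives a lighter neutral derivation with the same type and yield.

If $d=\mathsf S_{\delta\delta}(d_1,d_2)$, then $\mathsf A_\delta(d_1,d')$ and $\mathsf A_\delta(d_2,d')$ are both neutral and lighter. Apply clause 2 or 3, with $m,n,p$ the yields of $d_1,d_2,d'$. □

In the other direction we need a way to store an arbitrary string in a type. Let $I$ be a set of words, and suppose that the grammar contains

$$x\mapsto o,\qquad b\mapsto a/s_b\quad(b\in I),\tag{4}$$

where $o$, $a$ and the $s_b$ are distinct primitive types. For $w\in I^*$ define

$$Z_\epsilon=o,\qquad Z_{bw}=a/(Z_w\backslash s_b).$$

**Lemma 16** *We have $wx\vdash Z_w$. Moreover, if $z\vdash Z_w\backslash s_b$, then $z\vdash Z_{bw}\backslash a$.*

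**Proof:** The first claim holds for $w=\epsilon$. If $wx\vdash Z_w$, forward type-raising gives $s_b/(Z_w\backslash s_b)$, and forward composition with $b$ gives $bwx\vdash Z_{bw}$. The second claim is one step of backward type-raising. □

### 4.5 Non-semilinear and NP-complete languages

Let $I$, $\Lambda$ and $\{x,y,f,g\}$ be disjoint alphabets. Let $\sigma$ assign a finite set $\sigma(b)\subseteq\Lambda^+$ to each $b\in I$. For $w=b_1\cdots b_l$ put $K_w=\sigma(b_l)\cdots\sigma(b_1)$.

The flat grammar $G_\sigma$ consists of (4), with $t$ different from all the primitive types there, and of

$$y\mapsto o\backslash a,\qquad f\mapsto a\backslash t,\qquad g\mapsto a\backslash(t\backslash t).$$

In addition, for each $b\in I$ and each $c_1\cdots c_k\in\sigma(b)$, it has the assignments $c_i\mapsto q_{i-1}\backslash q_i$. Here $q_0=a$, $q_k=s_b$, and the other $q_i$ are fresh primitive types.

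**Lemma 17** *The sentences of $G_\sigma$ that contain exactly one $x$, and exactly one more $y$ than $g$, are the strings*

$$wx\ \ yv_0f\ \ yv_1g\ \cdots\ yv_jg\qquad(w\in I^*,\ j\ge0,\ v_0,\dots,v_j\in K_w).$$

**Proof:** We first derive these strings. By induction on $w$, we have $yv\vdash Z_w\backslash a$ for all $v\in K_w$. For $w=\epsilon$ this is the entry for $y$. For the step, backward composition with the words of a member of $\sigma(b)$ turns $Z_w\backslash a$ into $Z_w\backslash s_b$, and Lemma 16 gives $Z_{bw}\backslash a$.

One more composition gives $yv_0f\vdash Z_w\backslash t$ and $yv_ig\vdash Z_w\backslash(t\backslash t)$. Backward substitution combines these blocks, from left to right, into $Z_w\backslash t$. Application to $wx\vdash Z_w$ gives $t$.

For the converse we use Lemma 15. The only complex range in the lexicon is $t\backslash t$, so $N(C)$ consists of single words for every other complex $C$. It follows that

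$$N(a)=\{wxyv: w\in I^*,\ v\in K_w\},\qquad N(t\backslash t)=N(a)\,g.$$

We claim that every member of $N(t)$ has the form $z_0f\,z_1g\cdots z_jg$, where $z_0\in N(a)$ and, for each $i\ge1$, some prefix $p_i$ of $z_0$ satisfies $p_iz_i\in N(a)$. Indeed, a member of $N(t)$ either lies in $N(a)f$ or is $pnm$ with $pn\in N(t)$ and $pm\in N(a)g$. In the second case $pn$ has the stated form by induction. Since $p$ contains no $f$, it is a prefix of $z_0$, and $m$ is a further block of the stated form.

Write $z_0=wxyv_0$. If the sentence has one $x$ and $j+1$ occurrences of $y$, then each $z_i$ with $i\ge1$ contains $y$ but not $x$. So $p_i$ ends in $x$, which means $p_i=wx$. Hence $z_i=yv_i$ with $v_i\in K_w$. □

The reduction below shares one truth assignment among all clauses, as is done for indexed and ET0L languages in (Rounds, 1973; van Leeuwen, 1975).

**Theorem 18** *Under the eight order-preserving first-degree rules:*

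1. *some rigid flat grammar with six words generates a language that is not semilinear;*
2. *some flat grammar generates an NP-complete language.*

**Proof:** For the first part take $I=\{u\}$, $\Lambda=\{c\}$ and $\sigma(u)=\{c\}$. The grammar is

$$u\mapsto a/s,\quad x\mapsto o,\quad y\mapsto o\backslash a,\quad c\mapsto a\backslash s,\quad f\mapsto a\backslash t,\quad g\mapsto a\backslash(t\backslash t).$$

The sentences described in Lemma 17 are $u^lx\,yc^lf\,(yc^lg)^j$. Require in addition that $u$ and $y$ occur equally often. The possible numbers of occurrences of $c$ are then exactly the positive squares. All conditions imposed are linear equations between letter counts, and the squares are not definable in Presburger arithmetic. So the language is not semilinear.

For the second part take $I=\{0,1\}$, $\Lambda=\{\#,\ell_0,\ell_1,*\}$ and

$$\sigma(b)=\{\#c,\ c\#\ :\ c\in\{\ell_0,\ell_1,*\}\}\ \cup\ \{\#\ell_b\#\}.$$

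Consider a clause over $l$ variables that does not contain a variable together with its negation. Encode it as $v=\#c_l\#\cdots\#c_1\#$. Here $c_i$ is $\ell_1$ if variable $i$ occurs positively, $\ell_0$ if it occurs negatively, and $*$ otherwise.

We claim that $v\in K_w$ if and only if the assignment $w=b_1\cdots b_l$ satisfies the clause. In a factorization witnessing $v\in K_w$, the factor from $\sigma(b_i)$ contains $c_i$. There are $l+1$ signs $\#$ and only $l$ factors, so some factor contains two, and for that factor $c_i=\ell_{b_i}$. Conversely, if $c_i=\ell_{b_i}$, use the factorization

$$(\#c_l)\cdots(\#c_{i+1})\,(\#c_i\#)\,(c_{i-1}\#)\cdots(c_1\#).$$

Now merge the words $0$ and $1$ of $G_\sigma$ into one word $u$ that carries both types. By Lemma 17, clauses with codes $v_0,\dots,v_j$ are simultaneously satisfiable if and only if

$$u^lx\ yv_0f\ yv_1g\cdots yv_jg$$

is a sentence of this fixed grammar. Its language is therefore NP-hard. It is in NP by Theorems 10 and 2. □

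Together with Proposition 13, this shows that the languages generated under $\mathcal H$ are incomparable with the linear indexed languages. It also shows that for the six-word grammar no finite list of type-raising instances can replace the schemata.

### 4.6 A characterization of ET0L

In $G_\sigma$ sharing takes place only at the top of a sentence. Allowing it at every level of the tower gives the converse of Theorem 10.

**Theorem 19** *The following are equivalent for a language $L$:*

1. *$L$ is an ET0L language;*
2. *$L=h(L_{\mathcal H}(G)\cap M)$ for a rigid flat grammar $G$, a regular language $M$ and a homomorphism $h$;*
3. *$L=h(L_{\mathcal R}(G)\cap M)$ for a grammar $G$, a set $\mathcal R$ of first-degree rules, a regular language $M$ and a homomorphism $h$.*

*The homomorphisms may erase.*

**Proof:** Clearly 2 implies 3, and 3 implies 1 by Theorems 10 and 2. For the remaining implication, take an ET0L system with tables indexed by $I$.

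*Preparing the system.* Replace every empty right-hand side by a new terminal that all tables leave unchanged. Then make two copies of every symbol, coloured $0$ and $1$, and colour each production in the two ways that satisfy:

> in $A\to B_1\cdots B_k$, the symbol $B_1$ has the colour of $A$, and $B_2,\dots,B_k$ have the other colour.

Give the start symbol colour $0$. The original language is a homomorphic image of the new one, so it suffices to treat the new system. We regard productions in different tables as different.

*The grammar.* Take (4) with $a=t$, and add a word $y_A\mapsto o\backslash t$ for each terminal $A$. For each production $\pi:A\to B_1\cdots B_k$ in table $b$, add words

$$f_{\pi,1}\mapsto t\backslash r_{\pi,1},\qquad f_{\pi,i}\mapsto t\backslash(r_{\pi,i-1}\backslash r_{\pi,i})\quad(2\le i\le k).$$

Here $r_{\pi,k}=s_b$, and the other $r_{\pi,i}$ are fresh primitive types. This grammar $G$ is rigid and flat. Let $h$ send $y_A$ to $A$ and erase all other words.

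*Codes.* Let $\mathrm{Code}(A,\epsilon)$ be $\{y_A\}$ if $A$ is a terminal, and empty otherwise. Let $\mathrm{Code}(A,bw)$ consist of the strings

$$\tau_1f_{\pi,1}\cdots\tau_kf_{\pi,k},$$

where $\pi:A\to B_1\cdots B_k$ is in table $b$ and $\tau_i\in\mathrm{Code}(B_i,w)$. Then $h(\mathrm{Code}(A,w))$ is the set of terminal strings obtained from $A$ by the table sequence $w$.

Say that $y_A$ *closes* $A$, and so does the last word $f_{\pi,k}$ of each production for $A$. No other word closes a symbol. A code for $A$ ends with a word that closes $A$. By induction, it begins with a word $y_B$ where $B$ has the colour of $A$.

*The regular language.* Let $\Theta$ be the set of all words $y_A$ and $f_{\pi,i}$. Call a string *tidy* if it lies in $I^*x\Theta^*$ and each $f_{\pi,i}$ in it directly follows a word that closes the $i$th right-hand symbol of $\pi$. Let $M$ be the regular set of tidy strings whose last word closes the start symbol $A_0$. It remains to prove

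$$L_{\mathcal H}(G)\cap M=\{wx\tau: w\in I^*,\ \tau\in\mathrm{Code}(A_0,w)\}.\tag{5}$$

*From right to left.* The strings on the right lie in $M$. We show by induction on $w$ that $\tau\vdash Z_w\backslash t$ for each $\tau\in\mathrm{Code}(A,w)$. For $w=\epsilon$ this is the entry for $y_A$. For a code in $\mathrm{Code}(A,bw)$, backward composition gives

$$\tau_1f_{\pi,1}\vdash Z_w\backslash r_{\pi,1},\qquad \tau_if_{\pi,i}\vdash Z_w\backslash(r_{\pi,i-1}\backslash r_{\pi,i})\quad(i\ge2).$$

Backward substitution combines these into $Z_w\backslash s_b$, and Lemma 16 gives $Z_{bw}\backslash t$. Finally, since $wx\vdash Z_w$, each string $wx\tau$ is a sentence.

*From left to right.* Only $x$ has a primitive lexical type. By induction on Definition 14, every string in $N(q)$ with $q$ primitive therefore contains $x$. We prove two statements about tidy strings $z$ by simultaneous induction on length.

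(a) If $z\in N(t)$, then $z=wx\tau$ with $\tau\in\mathrm{Code}(A,w)$ for some $A$.

(b) If $z\in N(r)$ for a primitive $r\ne t,o$, then $r=r_{\pi,i}$ for some $\pi:A\to B_1\cdots B_k$ and some $i$ such that

$$z=wx\,\tau_1f_{\pi,1}\cdots\tau_if_{\pi,i},\qquad\tau_j\in\mathrm{Code}(B_j,w).$$

For (a), all functor strings with range $t$ are single words. So either $z=xy_A$, or $z=bz'$ with $z'\in N(s_b)$ tidy. In the second case apply (b) to $z'$. The equation $r_{\pi,i}=s_b$ means that $\pi$ is in table $b$ and $i=k$, which gives (a).

For (b) there are two cases. In the first, $z=z'f_{\pi,1}$ with $r=r_{\pi,1}$ and $z'\in N(t)$. Apply (a) to $z'$. Tidiness shows that the code obtained is a code for $B_1$.

In the second case $r=r_{\pi,i}$ with $i\ge2$, and $z=pnm$ with

$$pn\in N(r_{\pi,i-1}),\qquad pm\in N(r_{\pi,i-1}\backslash r_{\pi,i})=N(t)\,f_{\pi,i}.$$

Both $pn$ and $pm$ contain $x$, and $z$ contains it only once. So $x$ lies in $p$. The prefix $pn$ is tidy, and $r_{\pi,i-1}$ belongs to $\pi$ alone. The hypothesis therefore gives

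$$pn=wx\,\tau_1f_{\pi,1}\cdots\tau_{i-1}f_{\pi,i-1}.$$

The word $f_{\pi,i-1}$ closes nothing, so by tidiness $m$ begins with some $y_B$. Every $f$-word in $pm$ thus has the same predecessor as in $z$, and $pm$ is tidy.

Apply (a) to $pm$ without its last word. Since $p$ begins with $wx$, we get $pm=wx\,\tau_if_{\pi,i}$, where $\tau_i\in\mathrm{Code}(B_i,w)$ by tidiness. Now $B_1$ and $B_i$ have different colours, so $\tau_1$ and $\tau_i$ begin with different words. The common prefix $p$ of $pn$ and $pm$ is therefore exactly $wx$. Hence $m=\tau_if_{\pi,i}$, which proves (b).

By Lemma 15 and (a), each string in $L_{\mathcal H}(G)\cap M$ is $wx\tau$ with $\tau\in\mathrm{Code}(A,w)$ for some $A$. Its last word closes $A_0$, so $A=A_0$. This proves (5). □

Proposition 13 shows that the closure operations cannot simply be left out, since $\{a^ib^ic^i:i\ge1\}$ is an ET0L language.

### 4.7 Finite elasticity of flat grammars

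The grammars of Theorem 18 lie in learnable classes. Given Lemma 15, this follows from a finiteness argument of the kind used in (Shinohara, 1994). See (Moreau, 2005) for related conditions on general combinatory grammars.

**Theorem 20** *Fix $\Sigma$ and $k$. Under $\mathcal H$, the languages of the $k$-valued flat grammars over $\Sigma$ have finite elasticity, and these grammars are learnable from strings.*

**Proof:** First consider a rigid flat grammar, and let $\deg C$ be the number of slashes in $C$. If a word occurs in $z\in N(C)$, its type has degree less than $|z|+\deg C$. This follows by induction on Definition 14. In clauses 2 and 3 both premise strings are shorter than the conclusion, the functor type has degree $\deg X+1$, and $Y$ has degree $0$. By Lemma 15, the words of a sentence $z$ thus have types of degree less than $|z|$.

Suppose that strings $z_i$ and rigid flat grammars $G_i$ violate Definition 3. Choose $j$ so that every word occurring in some $z_i$ already occurs in $z_0,\dots,z_j$. For $i>j$, the types that $G_i$ gives to these words have bounded degree. Up to renaming primitive types other than $t$, there are only finitely many such assignments. So two grammars $G_i$ and $G_{i'}$ with $j<i<i'$ agree on these words up to renaming. But $G_{i'}$ generates $z_i$ and $G_i$ does not, a contradiction.

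Every $k$-valued flat language over $\Sigma$ is the projection of a rigid flat language over $\Sigma\times\{1,\dots,k\}$. Finite elasticity follows by Theorem 4(2). Membership is uniformly decidable by Theorems 10 and 2, so Theorem 4(1) gives learnability. □

## 5 Concluding Remarks

In their order-preserving first-degree forms, any two of composition, substitution and type-raising can be compiled into a classical categorial grammar. All three together generate the ET0L languages, up to homomorphisms and intersection with regular languages. Composition and type-raising store an unbounded string in a type, and substitution makes any number of constituents agree on it.

Reading type-raising as a finite list is therefore a substantial assumption. Bounding only the range $X$ in $Y\Rightarrow X/(Y\backslash X)$ does not help, since our constructions use primitive ranges. The power comes from raising derived types $Y$ of unbounded size.

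We have not shown that the lower bounds survive when crossed rules apply freely, nor that the upper bound extends to generalized composition. Whether a rigid grammar can generate an NP-complete language under $\mathcal H$ is also left open.
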